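# The Cost of Anticipation: Optimal Difference-in-Differences with Heterogeneous Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences studies usually guard against anticipation by deleting the last few pre-treatment periods. This paper determines how many periods anticipation costs when the data are used optimally. We work in the forward-looking model of Ban, Kédagni, Chen and Denteh, in which discount factors have an unknown distribution on $[0,c]$. With sample size $n$, the cost is asymptotically $\operatorname{AGM}(1,c)\log n/\{\pi(1-c)\}$ periods, where AGM is the arithmetic–geometric mean. For longer pre-treatment windows, we derive the minimax risk for the average treatment effect on the treated to second order, and show that least squares on a few exponential leads attains it. For shorter windows, the root-$n$ rate is unattainable, and we obtain the exact exponent of the minimax rate. Deleting periods is optimal if anticipation is only known to be exponentially bounded. In the forward-looking model, it gives up too many periods by a factor between $1$ and $\pi/2$. The results allow for serial correlation and for polynomial violations of parallel trends.

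**Keywords:** Difference-in-differences; anticipation effects; heterogeneous discounting; partial identification; minimax estimation

## 1. Introduction

A difference-in-differences (DID) design learns about selection bias from the periods that precede treatment. This works if the bias is stable over time (parallel trends) and if outcomes in those periods do not yet respond to the treatment. The second condition is doubtful whenever a policy is debated or announced in advance. Malani and Reif (2015), for example, find that physician labor supply moved ahead of tort reform. The usual remedy is to delete a few periods before implementation, as under the limited-anticipation assumption of Callaway and Sant'Anna (2021). Forward-looking agents respond at every horizon, however, so no period is entirely clean.

Ban, Kédagni, Chen and Denteh (2022; henceforth BKCD) assume instead that the anticipation effect $h$ periods before treatment is at most $c^h$ times the average treatment effect on the treated (ATT) in magnitude. They derive sharp bounds on the ATT under this inequality. To motivate it, they describe a model in which each unit discounts its treatment effect by its own factor $\beta\in[0,c]$.

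That model says more than the inequality. It makes the anticipation profile proportional to the moment sequence of $\beta$. The distribution of $\beta$ is otherwise unrestricted, so it is not evident whether the contaminated periods retain any usable information. We ask how many pre-treatment periods anticipation costs in this model.

The paper makes four contributions. First, we show that with $K$ pre-treatment periods the model improves the tolerance $c^K$ in the BKCD bounds to $1/T_K(2/c-1)$, where $T_K$ is the Chebyshev polynomial. This step uses classical moment theory (Karlin and Studden, 1966) and provides a population benchmark for the sampling results.

Second, and this is the main result, we show that anticipation costs
$$
\frac{\operatorname{AGM}(1,c)}{\pi(1-c)}\,\log n \tag{1.1}
$$
periods, to leading order. For longer windows, the minimax risk agrees to second order with the variance of an anticipation-free DID from which that many periods have been deleted. An explicit least squares estimator attains this risk and supports the usual confidence interval. For shorter windows, the risk is polynomially larger than $1/n$, and we compute its exponent. This can happen even when the identified set is much narrower than $n^{-1/2}$.

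Third, we solve the same problem under the BKCD inequality alone. There the cost is $\log n/\{2\log(1/c)\}$ periods, and deletion is optimal. The ratio of this cost to (1.1) lies strictly between $1$ and $\pi/2$, and equals $1.56$ at the benchmark $c=0.5$ used by BKCD.

Fourth, we show that both thresholds and all rate exponents are unchanged when the selection bias follows an unknown polynomial trend.

The closest econometric work concerns identification and valid inference. Malani and Reif (2015) estimate a model with a common discount factor. Gong (2021) bounds the ATT when an unknown share of units anticipate. Fenaroli (2026) studies joint sensitivity to anticipation and to violations of parallel trends. For a given design, the methods of Donoho (1994) and Armstrong and Kolesár (2018), which Rambachan and Roth (2023) bring to DID, reduce near-optimal linear inference to a convex program. We solve the asymptotic problem explicitly and over all estimators. To our knowledge, the threshold (1.1), the second-order risk above it and the exponent below it are new.

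The closest mathematical work is on extrapolation from noisy data. Demanet and Townsend (2019) treat analytic functions, and Brown and Grabovsky (2024) find the exact error exponent for extrapolating a completely monotone function to a finite point. Our target is the limit at infinity, observed through a growing number of discrete lags. We borrow Zolotarev's extremal rational functions (Akhiezer, 1990; Beckermann and Townsend, 2017), variance formulas for rational orthonormal bases (Ninness, Hjalmarsson and Gustafsson, 1999), and the potential-theoretic approach to extremal polynomials (Saff and Totik, 1997).

Section 2 sets up the model and Section 3 studies identification. Section 4 contains the estimator and the optimality results, and Section 5 allows for trends. Section 6 gives numerical values and Section 7 concludes. All proofs are in the appendix.

## 2. Setting

### 2.1. The baseline model

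Let $D$ indicate a treatment that occurs between periods $0$ and $1$, and let $Y_t=Y_t(1)D+Y_t(0)(1-D)$. We observe periods $1-K,\dots,0,1$ and index them by the lead $h=1-t\in\{0,\dots,K\}$. Define
$$
\begin{aligned}
\theta_h&\equiv\mathbb E[Y_{1-h}\mid D=1]-\mathbb E[Y_{1-h}\mid D=0],\\
\delta_h&\equiv\mathbb E[Y_{1-h}(1)-Y_{1-h}(0)\mid D=1],\\
SB_t&\equiv\mathbb E[Y_t(0)\mid D=1]-\mathbb E[Y_t(0)\mid D=0].
\end{aligned}
$$
Thus $\delta_0=ATT$, the remaining $\delta_h$ are anticipation effects, and the observed gap is
$$
\theta_h=SB_{1-h}+\delta_h .
$$
Throughout, $c\in(0,1)$ is known. The first two assumptions are those of BKCD.

**Assumption 2.1** (Strong Parallel Trends). $SB_{1-h}=SB_1$ for $h=1,\dots,K$.

**Assumption 2.2** (Exponential $c$-bounded Anticipation). $|\delta_h|\le c^h|ATT|$ for $h=1,\dots,K$.

In the motivating model of their online appendix, a unit has treatment effect $\tau$ and discount factor $\beta\in[0,c]$. Under their orthogonality condition on forecast errors, $\delta_h=\mathbb E[\beta^h\tau\mid D=1]$. With the convention $0^0=1$, this reads
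$$
\delta_h=\int_{[0,c]}\beta^h\,d\mu(\beta),\qquad h=0,\dots,K, \tag{2.1}
$$
for a signed measure $\mu$ with total variation $\|\mu\|\le\mathbb E[|\tau|\mid D=1]$. BKCD take $\beta$ to be independent of $\tau$ among the treated. This gives the following restriction, which implies Assumption 2.2.

**Assumption 2.3** (Heterogeneous Discounting). Equation (2.1) holds with $\mu=ATT\cdot G$ for some probability distribution $G$ on $[0,c]$.

Fix $M>0$. We consider three classes of profiles $\delta=(\delta_0,\dots,\delta_K)$:

- $\mathcal A_B$: Assumption 2.2 holds and $|ATT|\le M$.
- $\mathcal A_H$: Assumption 2.3 holds and $|ATT|\le M$.
- $\mathcal A_S$: equation (2.1) holds for a signed measure with $\|\mu\|\le M$.

Then $\mathcal A_H\subseteq\mathcal A_B\cap\mathcal A_S$. The class $\mathcal A_S$ permits arbitrary dependence between $\beta$ and $\tau$, under which Assumption 2.2 can fail.

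### 2.2. Sampling and risk

**Assumption 2.4** (Sampling). The estimated gaps satisfy $y=(y_0,\dots,y_K)'\sim N(\theta,\Sigma/n)$, where $\Sigma_{hh'}=r_{h-h'}$. The autocovariance sequence $(r_j)_{j\in\mathbb Z}$ is fixed, satisfies $\sum_j|j||r_j|<\infty$, and has a strictly positive spectral density.

Write $\omega^2\equiv\sum_jr_j$ for the long-run variance. Under Assumptions 2.1 and 2.4, the minimax risk over a class $\mathcal A$ is
$$
R_n(\mathcal A)\equiv\inf_{\widehat\theta}\ \sup_{SB_1\in\mathbb R,\ \delta\in\mathcal A}\mathbb E\big[(\widehat\theta-ATT)^2\big],
$$
where the infimum is over all estimators, including those that use $M$ and $\Sigma$. Unless stated otherwise, limits are taken as $n\to\infty$ with
$$
K/\log n\to\kappa\in(0,\infty).
$$

**Remark 2.1.** Assumption 2.4 holds exactly in a panel with $n$ independent units per group and Gaussian errors with covariance $\Sigma/2$. Fixing the average of the two groups' mean paths makes $y$ sufficient, so our lower bounds also apply to estimators that use the unit-level data. Our upper bounds on risk use only the mean and covariance of $y$. Unit fixed effects cancel from all the estimators we construct.

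Four constants organize the results:
$$
\kappa_0\equiv\frac1{2\operatorname{arccosh}(2/c+1)},\qquad
\kappa_I\equiv\frac1{2\operatorname{arccosh}(2/c-1)},
$$
$$
\kappa_H\equiv\frac{\operatorname{AGM}(1,c)}{\pi(1-c)},\qquad
\kappa_B\equiv\frac1{2\log(1/c)}.
$$
Proposition 4.4 shows that $\kappa_0<\kappa_I<\kappa_H<\kappa_B$.

## 3. Allowing for heterogeneous discounting

We begin at the population level. Let $T\equiv T_K(2/c-1)$, and let $a_h^C$ be the coefficient of $z^h$ in $T_K(2z/c-1)/T$. Define the following combination of the baseline-specific DID estimands:
$$
\theta^C\equiv\sum_{h=1}^Ka_h^C(\theta_0-\theta_h).
$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.3, the ATT lies between*
$$
\frac{\theta^C}{1+1/T}\qquad\text{and}\qquad\frac{\theta^C}{1-1/T}.
$$
*For every $K$ and $c$, there are gaps $\theta$ with $\theta^C\ne0$ for which this interval is the identified set.*

Appendix A.2 contains the proof. For comparison, when all DID estimands equal $\theta^{DID}$, the sharp BKCD bounds under Assumption 2.2 are $\theta^{DID}/(1\pm c^K)$. For $c$ near one, their bounds need a window of order $1/(1-c)$ to become tight, while the bounds above need one of order $1/\sqrt{1-c}$.

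**Remark 3.1.** Since $T=n^{\kappa/(2\kappa_I)+o(1)}$, the identified set has width $o(n^{-1/2})$ uniformly over $\mathcal A_H$ as soon as $\kappa>\kappa_I$. One might therefore expect anticipation to cost $\kappa_I\log n$ periods. The next section shows that sampling noise makes the cost strictly larger.

## 4. Estimation and Inference

Assumptions 2.1 and 2.4 are maintained in this section.

### 4.1. Discounted leads

Our estimator controls for a small number of fixed discount factors. Let
$$
k\equiv\frac{1-c}{1+c},\qquad k'\equiv\sqrt{1-k^2},\qquad
q\equiv\exp\Big(-\pi\frac{\mathcal K(k)}{\mathcal K(k')}\Big),
$$
where $\mathcal K(k)\equiv\int_0^1\{(1-t^2)(1-k^2t^2)\}^{-1/2}dt$. With dn denoting the Jacobi elliptic function of modulus $k'$, put
$$
\beta(u)\equiv\frac{1-\operatorname{dn}(u\,\mathcal K(k'))}{1+\operatorname{dn}(u\,\mathcal K(k'))},\qquad u\in[0,1].
$$
This function increases from $0$ to $c$.

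**Definition 4.1** (DL-DID). For $1\le m<K$, let $\beta_j\equiv\beta\big(\frac{2j-1}{2m}\big)$, $j=1,\dots,m$. Regress $y_1,\dots,y_K$ by ordinary least squares on a constant and $\beta_1^h,\dots,\beta_m^h$, and write the fitted intercept as $\sum_{h=1}^Ka_hy_h$. The *discounted-leads difference-in-differences (DL-DID) estimator* is
$$
\widehat\theta_m\equiv y_0-\sum_{h=1}^Ka_hy_h .
$$

The true discount factors need not be among the $\beta_j$. The next result bounds the resulting bias and states what each lead costs in precision. Here $\|a\|$ is the Euclidean norm.

**Proposition 4.1.** *Under (2.1),*
$$
\big|\mathbb E[\widehat\theta_m]-ATT\big|\le\frac{2c\,q^m}{\sqrt{1-c^2}}\,\|\mu\|\,\|a\|.
$$
*Moreover, for fixed $m$ and $K\to\infty$,*
$$
\|a\|^{-2}=K-\sum_{j=1}^m\frac{1+\beta_j}{1-\beta_j}+o(1).
$$

Appendix A.3 contains the proof. A simple average of $K'$ periods has $\|a\|^{-2}=K'$, so $\|a\|^{-2}$ is an effective number of baselines. Each additional lead shrinks the bound on the bias, relative to $\|a\|$, by the factor $q$. A lead with discount factor $\beta$ uses up $(1+\beta)/(1-\beta)$ baselines.

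### 4.2. Long pre-treatment windows

Set $m_n\equiv\lceil\log(\sqrt n\log n)/\log(1/q)\rceil$. This choice depends on neither $M$ nor $\Sigma$.

**Proposition 4.2.** *Suppose $\kappa>\kappa_H$. For $\mathcal A\in\{\mathcal A_H,\mathcal A_S\}$,*
$$
R_n(\mathcal A)=\frac1n\left\{r_0+\frac{\omega^2\,(1+o(1))}{K-\kappa_H\log n}\right\}. \tag{4.1}
$$
*The maximal risk of $\widehat\theta_{m_n}$ has the same expansion. The interval $\widehat\theta_{m_n}\pm z_{0.975}\operatorname{sd}(\widehat\theta_{m_n})$ has coverage tending to $0.95$ uniformly over $\mathcal A_S$.*

Appendix A.4 contains the proof. The first term in (4.1) is the noise in the post-treatment gap, and the second is the cost of learning the selection bias. An ordinary DID without anticipation has the same variance expansion if it deletes the $\kappa_H\log n$ periods nearest to treatment. The lower bound uses only nonnegative $\mu$, while the upper bound covers signed $\mu$. Independence of $\beta$ and $\tau$ therefore has no value for minimax risk at this order.

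### 4.3. Short pre-treatment windows

For $b\in(0,1)$, let $\underline b\equiv kb/\sqrt{1-b^2+k^2b^2}\in(0,b)$, and define
$$
F_b(s)\equiv\frac{\sqrt{2b(b+\underline b)(1-b^2)}}{|s+b|\sqrt{|1-s^2|\,|s-\underline b|\,|s-b|}},
$$
$$
P(b)\equiv\int_0^{\underline b}F_b(s)\,ds,\qquad L(b)\equiv\int_b^1F_b(s)\,ds .
$$

**Proposition 4.3.** *Suppose $\kappa<\kappa_H$. For $\mathcal A\in\{\mathcal A_H,\mathcal A_S\}$,*
$$
R_n(\mathcal A)=n^{-\rho(\kappa)+o(1)},\qquad\rho(\kappa)<1,
$$
*where the exponent is as follows.*

*(i) If $\kappa\le\kappa_0$, then $\rho(\kappa)=\kappa/\kappa_I$.*

*(ii) If $\kappa_0<\kappa<\kappa_H$, the equation $L(b)=1/(2\kappa)$ has a solution $b\in(0,1)$, and $\rho(\kappa)=P(b)/L(b)$ for any solution.*

Appendix A.5 contains the proof. In case (i), the exponent is that of the squared worst-case width of the identified set. In case (ii), sampling noise also matters. In particular, for $\kappa_I<\kappa<\kappa_H$ the identified set is negligible relative to $n^{-1/2}$, yet no estimator attains the rate $n^{-1/2}$ uniformly.

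### 4.4. Comparison with deleting periods

**Proposition 4.4.**

*(i) If $\kappa>\kappa_B$, then $R_n(\mathcal A_B)$ satisfies (4.1) with $\kappa_B$ in place of $\kappa_H$. This risk is attained by the DID estimator that deletes the $\lceil\log(\sqrt n\log n)/\log(1/c)\rceil$ baselines nearest to treatment and averages the rest.*

*(ii) If $\kappa<\kappa_B$, then $R_n(\mathcal A_B)=n^{-\kappa/\kappa_B+o(1)}$.*

*(iii) For every $c\in(0,1)$,*
$$
\kappa_0<\kappa_I<\sqrt{1-c}\;\kappa_H,\qquad1<\frac{\kappa_B}{\kappa_H}<\frac\pi2,
$$
*and $\kappa_B/\kappa_H\to\pi/2$ as $c\to1$.*

Appendix A.6 contains the proof. As $c\to1$, the forward-looking model shortens the window needed for identification by the unbounded factor $\kappa_B/\kappa_I$. It shortens the window needed for estimation by a factor of at most $\pi/2$.

**Remark 4.1.** The gain of DL-DID over deletion relies on (2.1). The lower bounds in Propositions 4.2 and 4.3 hold in every model of anticipation that contains $\mathcal A_H$.

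## 5. Extension to Trending Selection Bias

A pre-trend may reflect drifting selection bias as well as anticipation. We now allow for both.

**Assumption 5.1** (Polynomial Selection Bias). For a known, fixed $d\ge0$, the map $h\mapsto SB_{1-h}$ on $\{0,\dots,K\}$ is a polynomial of degree at most $d$ with unrestricted coefficients.

Let $x(u)\equiv(1,u,\dots,u^d)'$ and, for $\zeta\in(0,1)$,
$$
V_d(\zeta)\equiv x(0)'\Big(\int_\zeta^1x(u)x(u)'\,du\Big)^{-1}x(0).
$$
The supremum defining $R_n$ now also runs over the polynomial. We add $h,\dots,h^d$ to the regression in Definition 4.1, and replace the average in Proposition 4.4(i) by the intercept of a fitted polynomial of degree $d$.

**Proposition 5.1.** *Under Assumptions 5.1 and 2.4, Propositions 4.2–4.4 remain valid with the same thresholds and exponents, except that (4.1) becomes*
$$
R_n(\mathcal A)=\frac1n\left\{r_0+\frac{\omega^2V_d(\zeta)+o(1)}K\right\},
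$$
*where $\zeta=\kappa_H/\kappa$ for $\mathcal A_H$ and $\mathcal A_S$, and $\zeta=\kappa_B/\kappa$ for $\mathcal A_B$.*

Appendices A.4–A.6 are written for general $d$ and prove this proposition. Since $V_0(\zeta)=1/(1-\zeta)$, the case $d=0$ gives (4.1). For a linear trend,
$$
V_1(\zeta)=\frac1{1-\zeta}\Big\{1+3\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\Big\}.
$$
A trend thus raises the variance but does not move the threshold for root-$n$ estimation.

## 6. Numerical illustration

Table 1 evaluates three of the thresholds. At each listed value of $c$, using the forward-looking model reduces the asymptotic cost of anticipation by more than one third.

**Table 1. Pre-treatment periods required, per unit of $\log n$**

| $c$ | Identification, $\kappa_I$ | Optimal estimation, $\kappa_H$ | Deletion, $\kappa_B$ | $\kappa_B/\kappa_H$ |
|---|---|---|---|---|
| 0.25 | 0.19 | 0.24 | 0.36 | 1.52 |
| 0.50 | 0.28 | 0.46 | 0.72 | 1.56 |
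| 0.80 | 0.52 | 1.43 | 2.24 | 1.57 |
| 0.95 | 1.10 | 6.21 | 9.75 | 1.57 |

A gain is already present in short windows. Take $c=0.5$ and $K=8$, the values in the coca application of BKCD, and suppose that Assumptions 2.1 and 2.3 hold. Averaging all eight baselines has a worst-case bias of 12.5% of the ATT. Deleting four leaves four baselines and a worst-case bias of 1.5%. DL-DID with $m=2$ uses $\beta_1\approx0.083$ and $\beta_2\approx0.435$. It retains 4.3 effective baselines, and its worst-case bias is 0.8%.

## 7. Conclusion

When agents discount a future treatment at heterogeneous rates, anticipation costs asymptotically $\kappa_H\log n$ pre-treatment periods. A regression on a few exponential leads pays this cost, and no estimator pays less. Deleting periods costs up to $\pi/2$ times as much, but is optimal for a researcher who trusts only the exponential bound.

Our results take $c$ as known and do not cover the boundary cases $\kappa=\kappa_H$ and $\kappa=\kappa_B$. They also leave open the corresponding question under the bias set stability assumption of BKCD, where the ATT remains partially identified even without anticipation.

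## Appendix A. Proofs

### A.1. Notation and preliminary facts

Constants $C$ do not depend on $n$. By Assumption 2.4, the eigenvalues of $\Sigma$ are bounded above and away from zero.

We regard $\mathbb R^{K+1}$ as the subspace of $\ell^2=\ell^2(\{0,1,\dots\})$ of sequences vanishing after index $K$. Let $J$ be the projection onto it, and let $e_0,e_1,\dots$ be the coordinate vectors. A sequence $f\in\ell^2$ is identified with the function $f(z)=\sum_hf_hz^h$, and $\|f\|_c\equiv\max_{[0,c]}|f|$. By Cauchy–Schwarz,
$$
|f(z)|\le\|f\|/\sqrt{1-|z|^2}\qquad(|z|<1). \tag{A.1}
$$

**Linear estimators.** Let $X$ have rows $x(h/K)'$, so that $\theta=X\gamma+\delta$ with $\gamma\in\mathbb R^{d+1}$ unrestricted. Call $a\in\mathbb R^{K+1}$ *balanced* if $X'a=x(0)$. Equivalently, $a(z)=1+O((z-1)^{d+1})$ near $z=1$. For balanced $a$ and $w\equiv e_0-a$, the estimator $w'y$ has variance $w'\Sigma w/n$ and bias $-a'\delta$. Under (2.1),
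$$
a'\delta=\int a(\beta)\,d\mu(\beta). \tag{A.2}
$$

**Exponential subspaces.** For distinct nodes $\alpha_1,\dots,\alpha_N\in[0,c]$, let $H$ be the span of the sequences $(\alpha_j^h)_{h\ge0}$. Define
$$
B_j(z)\equiv\frac{z-\alpha_j}{1-\alpha_jz},\qquad B\equiv\prod_jB_j,\qquad S\equiv\sum_j\frac{1+\alpha_j}{1-\alpha_j}.
$$
Note that $kS\le N\le S$ and that $|B_j|=1$ on the unit circle. A sequence $g$ is orthogonal to $H$ exactly when $g(\alpha_j)=0$ for all $j$. In that case $g=Bg_1$ with $\|g_1\|=\|g\|$.

The Takenaka–Malmquist functions $\sqrt{1-\alpha_j^2}\,(1-\alpha_jz)^{-1}\prod_{i<j}B_i(z)$ form an orthonormal basis of $H$ (see Ninness et al., 1999). Hence, allowing complex coefficients, for $|z|<1/c$,
$$
\max_{f\in H,\ \|f\|=1}|f(z)|^2=\sum_j\frac{1-\alpha_j^2}{|1-\alpha_jz|^2}\prod_{i<j}|B_i(z)|^2. \tag{A.3}
$$
At $z=1$, the maximum equals $S$ and is attained by a real $f$.

We use the following classical result.

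**Lemma A.1** (Zolotarev). *Let $Z_m(z)\equiv\prod_{j=1}^m(z-\beta_j)/(1-\beta_jz)$, with $\beta_j$ as in Definition 4.1, and let $\lambda_m\equiv\|Z_m\|_c$. Then*
$$
Z_m(\beta(j/m))=(-1)^{m-j}\lambda_m\quad(j=0,\dots,m),\qquad q^m/2\le\lambda_m\le2q^m.
$$

Under the substitution $z\mapsto(1-z)/(1+z)$, the function $Z_m$ becomes Zolotarev's extremal rational function for the intervals $[k,1]$ and $[-1,-k]$, and $\lambda_m^2$ is their Zolotarev number (Akhiezer, 1990, §§50–51). The inequalities follow from Corollary 3.2 of Beckermann and Townsend (2017).

**The cost of the nodes.** The substitution $\operatorname{dn}=\sqrt{1-k'^2\sin^2\phi}$ gives
$$
\int_0^1\frac{1+\beta(u)}{1-\beta(u)}\,du=\frac1{\mathcal K(k')}\int_0^{\pi/2}\frac{d\phi}{1-k'^2\sin^2\phi}=\frac\pi{2k\,\mathcal K(k')}.
$$
The integrand on the left is monotone and bounded. Each of the node sets $\{0,\beta_1,\dots,\beta_m\}$ and $\{\beta(j/m):0\le j\le m\}$ therefore has $S=m\pi/\{2k\mathcal K(k')\}+O(1)$. Consequently, for both sets,
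$$
m\sim\frac{\log n}{2\log(1/q)}\quad\Longrightarrow\quad S\sim\frac{\log n}{4k\,\mathcal K(k)}=\kappa_H\log n. \tag{A.4}
$$
The last equality uses Gauss's formula
$$
\mathcal K(k)=\frac{\pi}{2\operatorname{AGM}(1+k,1-k)}=\frac{\pi(1+c)}{4\operatorname{AGM}(1,c)}.
$$

### A.2. A proof of Proposition 3.1

*Validity of the bounds.* The polynomial $a^C$ satisfies $a^C(1)=1$ and $\|a^C\|_c=1/T$. By (A.2), $\theta^C=ATT\,\{1-\int a^C\,dG\}$. The factor in braces lies in $[1-1/T,1+1/T]$.

*Sharpness of the bounds.* Let $z_0<\dots<z_K$ be the points of $[0,c]$ at which $T_K(2z/c-1)=(-1)^{K-i}$. Let $l_i$ be the value at $1$ of the $i$th Lagrange basis polynomial for these points. Then $p(1)=\sum_il_ip(z_i)$ for every polynomial $p$ of degree at most $K$, and $l_i$ has sign $(-1)^{K-i}$. Taking $p=1$ and $p=T_K(2z/c-1)$ gives $\sum_il_i=1$ and $\sum_i|l_i|=T$.

Let $\mu^+$ and $\mu^-$ put the positive and negative parts of $l_i$ at $z_i$. Their masses are $(T\pm1)/2$, and
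$$
\int\beta^h\,d\mu^+=1+\int\beta^h\,d\mu^-\qquad(h=0,\dots,K).
$$
Thus $(SB_1,\mu)=(0,\mu^+)$ and $(1,\mu^-)$ generate the same gaps, as do their convex combinations. For these gaps, every ATT in $[(T-1)/2,(T+1)/2]$ is attained. This interval lies within the stated bounds and has the same ratio of endpoints, so it coincides with them. ∎

### A.3. A proof of Proposition 4.1

Set $a_0=0$. The least squares weights are balanced and orthogonal to each exponential regressor, so $a(z)$ vanishes at $0,\beta_1,\dots,\beta_m$. Hence $a(z)=zZ_m(z)g(z)$ with $\|g\|=\|a\|$. By (A.1),
$$
\|a\|_c\le\frac{c\lambda_m\|a\|}{\sqrt{1-c^2}}.
$$
The bias bound follows from (A.2) and Lemma A.1. This argument holds for every $d$.

For the second claim, let $H$ have nodes $\beta_1,\dots,\beta_m$. By partitioned regression, $\|a\|^{-2}$ is the residual sum of squares from regressing the constant on the exponentials. After shifting the index by one,
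$$
K-\|a\|^{-2}=\max_{f\in H\setminus\{0\}}\frac{\big(\sum_{h<K}f_h\big)^2}{\sum_{h<K}f_h^2}.
$$
Since $H$ is a fixed finite-dimensional space of summable sequences, the right side converges to $\max_{f\in H\setminus\{0\}}f(1)^2/\|f\|^2$. This equals $S$ by (A.3). ∎

### A.4. A proof of Proposition 4.2

We first show that controlling for exponentials acts like deleting periods. For a function $\varphi$ on $[0,1]$, write $[\varphi]\equiv(\varphi(h/K))_{h=0}^K$. Let $r\equiv(r_0,r_1,\dots)$.

**Definition A.1.** A sequence of finite-dimensional subspaces $H\subset\ell^2$, indexed by $n$ and with orthogonal projections $\Pi$, has *share* $\zeta\in(0,1)$ if:

(a) $\|(I-J)\Pi\|\to0$;

(b) $\big\|\Pi[\varphi]-[\varphi\mathbf 1_{[0,\zeta]}]\big\|=o(\sqrt K)$ for every continuous $\varphi$;

(c) $\|r-\Pi r\|=o(K^{-1/2})$.

For example, $\operatorname{span}\{e_0,\dots,e_m\}$ has share $\zeta$ if $m/K\to\zeta$.

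**Lemma A.2.** *If the nodes satisfy $S/K\to\zeta\in(0,1)$, the exponential subspace $H$ has share $\zeta$.*

*Proof.* (a) The identity
$$
|B_j(z)|^2-1=\frac{(|z|^2-1)(1-\alpha_j^2)}{|1-\alpha_jz|^2}
$$
shows that $1\le|B_j(z)|\le B_j(e^v)$ on the circle $|z|=e^v$, for small $v>0$. Uniformly over nodes in $[0,c]$,
$$
\log B_j(e^v)=v\,\frac{1+\alpha_j}{1-\alpha_j}+O(v^2).
$$
By (A.3) and Cauchy's estimate, every unit vector $f\in H$ satisfies
$$
|f_h|\le C\sqrt N\exp\{Sv(1+Cv)-hv\}.
$$
Given $\zeta'\in(\zeta,1]$, fix $v$ with $\zeta(1+Cv)<\zeta'$. Summing over $h$ gives
$$
\sup_{f\in H,\ \|f\|=1}\ \sum_{h>\zeta'K}|f_h|\to0. \tag{A.5}
$$
The case $\zeta'=1$ implies (a).

(b) Let $\varphi(u)=e^{itu}$ with $t\in\mathbb R$. Fix $\zeta'\in(\zeta,1)$ and put $g\equiv[\varphi\mathbf 1_{[0,\zeta']}]$. By (A.5), both $\langle f,g\rangle$ and $\langle f,[\varphi]\rangle$ equal $f(e^{-it/K})+o(1)$, uniformly over unit vectors $f\in H$. Hence $\|\Pi[\varphi]-\Pi g\|\to0$. Also, by (A.3),
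$$
\|\Pi g\|^2=\sum_j\frac{1-\alpha_j^2}{|1-\alpha_je^{-it/K}|^2}+o(K)=\zeta K+o(K).
$$
Since $\|g\|^2=\zeta'K+O(1)$, we get $\|g-\Pi g\|^2=(\zeta'-\zeta)K+o(K)$. The triangle inequality now gives
$$
\limsup K^{-1/2}\big\|\Pi[\varphi]-[\varphi\mathbf 1_{[0,\zeta]}]\big\|\le2\sqrt{\zeta'-\zeta}.
$$
Let $\zeta'\downarrow\zeta$. Linear combinations of such $\varphi$ are uniformly dense in $C[0,1]$, so (b) follows.

(c) Let $g\perp H$ be a unit vector, so that $g=Bg_1$ with $\|g_1\|=1$. On $|z|=1/2$, we have $|B_j|\le(1+2c)/(2+c)<1$. By (A.1) and Cauchy's estimate,
$$
|g_h|\le2^{h+1}\Big(\frac{1+2c}{2+c}\Big)^N.
$$
Since $N\ge kS$, there is $\eta>0$ such that $\sum_{h\le\eta K}|g_h|$ is exponentially small in $K$, uniformly in $g$. Assumption 2.4 gives $\sum_{h>\eta K}|r_h|=o(1/K)$. Thus $\langle g,r\rangle=o(1/K)$ uniformly, which implies (c). ∎

**Lemma A.3.** *Suppose $H$ has share $\zeta$. Let $a'y$ be the least squares estimator of $x(0)'\gamma$ in the regression of $y$ on $X$ and a basis of $JH$, and let $w\equiv e_0-a$.*

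*(i) $K\|a\|^2\to V_d(\zeta)$, and $w'\Sigma w=r_0+\{\omega^2V_d(\zeta)+o(1)\}/K$.*

*(ii) Suppose $\mathcal A$ contains $\{\delta^*+Jf:f\in H,\ \|f\|\le\Delta_n\}$ for some $\delta^*$, where $n\Delta_n^2/K\to\infty$. Then $nR_n(\mathcal A)\ge w'\Sigma w-o(1/K)$.*

*Proof.* Error terms for vectors refer to the Euclidean norm.

(i) Let $\widetilde\Pi$ be the projection onto $JH$. By (a), every unit vector of $H$ is within $o(1)$ of $JH$, and conversely. Hence $\|\widetilde\Pi-\Pi\|\to0$.

Put $\widetilde X\equiv(I-\widetilde\Pi)X$ and $Q\equiv\int_\zeta^1x(u)x(u)'du$. By (b), the columns of $\widetilde X$ equal $[u^j\mathbf 1_{(\zeta,1]}]+o(\sqrt K)$, so $\widetilde X'\widetilde X/K\to Q$. Partitioned regression gives
$$
a=\widetilde Xg,\qquad g\equiv(\widetilde X'\widetilde X)^{-1}x(0)=O(1/K).
$$
Therefore
$$
a=K^{-1}[\psi]+o(K^{-1/2}),\qquad\psi(u)\equiv x(0)'Q^{-1}x(u)\,\mathbf 1_{(\zeta,1]}(u),
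$$
and $K\|a\|^2\to\int\psi^2=V_d(\zeta)$.

The function $\psi$ is bounded and piecewise continuous, so shifting $[\psi]$ by any fixed number of coordinates changes it by $o(\sqrt K)$. Since $\sum_j|r_j|<\infty$, dominated convergence gives
$$
\Sigma a=\omega^2a+o(K^{-1/2}). \tag{A.6}
$$
By (c),
$$
\Sigma e_0=Jr=J\Pi r+o(K^{-1/2}). \tag{A.7}
$$
Since $a\perp JH$, equation (A.7) gives $a'\Sigma e_0=o(1/K)$. Together with (A.6), this yields $w'\Sigma w=r_0+\omega^2\|a\|^2+o(1/K)$.

(ii) By (a), we can write $\widetilde\Pi Xg=Jf^\dagger$ with $f^\dagger\in H$ and $\|f^\dagger\|=O(K^{-1/2})$. Then $a=Xg-Jf^\dagger$. Define
$$
f\equiv\Pi r+\omega^2f^\dagger\in H,\qquad v\equiv-\omega^2Xg+Jf.
$$
We have $\|f\|\le C$. By (A.6) and (A.7), $v=\Sigma w+o(K^{-1/2})$. Since $w'X=0$ and $a\perp JH$, we also have $w'v=f_0$.

Consider the submodel
$$
\gamma=-t\omega^2g,\qquad\delta=\delta^*+tJf,\qquad|t|\le t_n\equiv\Delta_n/C.
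$$
In it, $\mathbb E[y]=\delta^*+tv$ and $ATT=\delta_0^*+tf_0$. Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $t_n^{-1}\cos^2(\pi t/2t_n)$, whose Fisher information is $\pi^2/t_n^2$. Writing $\iota\equiv\pi^2/(nt_n^2)=o(1/K)$, we obtain
$$
\begin{aligned}
nR_n(\mathcal A)&\ge\frac{(w'v)^2}{v'\Sigma^{-1}v+\iota}\ \ge\ 2w'v-v'\Sigma^{-1}v-\iota\\
&=w'\Sigma w-(v-\Sigma w)'\Sigma^{-1}(v-\Sigma w)-\iota\\
&=w'\Sigma w-o(1/K).
\end{aligned}
$$
∎

It remains to fit a large ball of an exponential subspace inside $\mathcal A_H$. The alternation points of $Z_m$ supply the nodes.

**Lemma A.4.** *Let $H$ have nodes $\alpha_j=\beta(j/m)$, $j=0,\dots,m$, and let $\Delta\equiv M(1-c^2)\lambda_m/2$. For some $\delta^*$, the class $\mathcal A_H$ contains $\{\delta^*+Jf:f\in H,\ \|f\|\le\Delta\}$.*

*Proof.* Both $Z_m(\alpha_j)$ and $B'(\alpha_j)$ have sign $(-1)^{m-j}$, and $|Z_m/B|=1$ on the unit circle. By the residue theorem,
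$$
\lambda_m\sum_j\frac1{|B'(\alpha_j)|}=\frac1{2\pi i}\oint_{|z|=1}\frac{Z_m(z)}{B(z)}\,dz\le1.
$$
Hence the numbers $\nu_j^*\equiv\Delta/\{(1-c^2)|B'(\alpha_j)|\}$ sum to at most $M/2$.

Write $f\in H$ as $f_h=\sum_j\nu_j\alpha_j^h$. The function $B/B_j$ has norm one and vanishes at every node other than $\alpha_j$, so
$$
\langle f,B/B_j\rangle=\nu_j(1-\alpha_j^2)B'(\alpha_j).
$$
If $\|f\|\le\Delta$, it follows that $|\nu_j|\le\nu_j^*$. The measure with mass $\nu_j^*+\nu_j$ at $\alpha_j$ is then nonnegative and has total mass at most $M$. Its moments are $\delta^*+Jf$, where $\delta^*_h\equiv\sum_j\nu_j^*\alpha_j^h$. ∎

Now let $\zeta=\kappa_H/\kappa<1$.

*Upper bound.* Let $H$ have nodes $0,\beta_1,\dots,\beta_{m_n}$. By (A.4) and Lemma A.2, it has share $\zeta$. The node $0$ contributes the regressor $e_0$, which removes the post-treatment observation from the fit. The estimator $w'y$ of Lemma A.3 is therefore $\widehat\theta_{m_n}$, and part (i) of that lemma gives its variance. By Appendix A.3, uniformly over $\mathcal A_S$, its squared bias is at most
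$$
Cq^{2m_n}\|a\|^2\le\frac C{nK\log^2n}=o\Big(\frac1{nK}\Big).
$$
This gives the stated maximal risk. The estimator is normal and the ratio of its bias to its standard deviation tends to zero uniformly, which gives the coverage statement.

*Lower bound.* Apply Lemma A.4 with $m=\lfloor\log(\sqrt n/\log n)/\log(1/q)\rfloor$. By (A.4) and Lemma A.2, the subspace in that lemma also has share $\zeta$. Lemma A.1 gives $\lambda_m\ge\log n/(2\sqrt n)$, so $n\Delta^2/K\to\infty$. By Lemma A.3,
$$
nR_n(\mathcal A_S)\ge nR_n(\mathcal A_H)\ge r_0+\frac{\omega^2V_d(\zeta)+o(1)}K.
$$
∎

### A.5. A proof of Proposition 4.3

Put $L\equiv1/(2\kappa)$ and $\varepsilon\equiv n^{-1/2}=e^{-KL+o(K)}$. Call $U:\mathbb C\to\mathbb R$ an *extremal potential at level $L$* if the following conditions hold:

- $U$ is continuous and subharmonic, with $U(z)=\log|z|+O(1)$ at infinity.
- $U=0$ on $[0,c]$, $U\le L$ on the unit circle, and $U(1)<L$.
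- $U$ is harmonic off $E\equiv[0,c]\cup\Gamma$, where $\Gamma$ is a closed, possibly empty, subset of the unit circle on which $U=L$.

In particular, $1\notin E$.

**Lemma A.5.** *If $U$ is an extremal potential at level $L$, then $R_n(\mathcal A)=e^{-2KU(1)+o(K)}$ for $\mathcal A\in\{\mathcal A_H,\mathcal A_S\}$.*

*Proof.* *Upper bound.* By the Riesz decomposition and Liouville's theorem (Ransford, 1995, Chapter 3),
$$
U(z)=\text{const}+\int\log|z-t|\,d\mathfrak m(t)
$$
for a probability measure $\mathfrak m$ on $E$. Choose points $t_1,\dots,t_{K-d}\in E$ whose empirical measures converge weakly to $\mathfrak m$, and set
$$
p(z)\equiv\prod_j\frac{z-t_j}{1-t_j}.
$$
The function $(z,t)\mapsto\log|z-t|$ is upper semicontinuous, and $\log|1-t|$ is continuous on $E$. Hence $\limsup K^{-1}\log|p(z_n)|\le U(z)-U(1)$ whenever $z_n\to z$. By compactness of $[0,c]$ and of the circle,
$$
\|p\|_c\le e^{-KU(1)+o(K)},\qquad\|p\|\le\max_{|z|=1}|p(z)|\le e^{K(L-U(1))+o(K)}.
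$$

Multiply $p$ by the Taylor polynomial of degree $d$ of $1/p$ at $z=1$. Its coefficients are $O(K^d)$, because the $t_j$ stay away from $1$. Then take real parts of the coefficients of the product. The result is a balanced vector $a$ that satisfies the same two bounds. Over $\mathcal A_S$, the root mean squared error of $y_0-a'y$ is at most
$$
M\|a\|_c+C\varepsilon(1+\|a\|)\le e^{-KU(1)+o(K)}.
$$

*Lower bound.* Let $\Lambda$ be the maximum of $p(1)$ over real polynomials of degree at most $K$ with $\|p\|_c+\varepsilon\|p\|\le1$. Such a polynomial has $|p|\le1$ on $[0,c]$ and $|p|\le\sqrt{K+1}/\varepsilon$ on the circle. Thus $K^{-1}\log|p|-U$ is at most $o(1)$ on $E$, uniformly in $p$. It is subharmonic off $E$ and bounded above near infinity. The maximum principle gives
$$
\Lambda\le e^{KU(1)+o(K)},
$$
and hence $\varepsilon\Lambda\to0$.

By the Hahn–Banach theorem, there are a signed measure $\nu$ on $[0,c]$ and a vector $v\in\mathbb R^{K+1}$, with $\|\nu\|\le\Lambda$ and $\|v\|\le\Lambda$, such that $p(1)=\int p\,d\nu+\varepsilon v'p$ for all $p$ of degree at most $K$. In particular,
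$$
\int\beta^h\,d\nu=1-\varepsilon v_h\qquad(h=0,\dots,K).
$$
Let $t\equiv M/(2\Lambda)$. Compare the model with zero selection bias and $\mu=t|\nu|$ to the model with constant selection bias $-t$ and $\mu=t(|\nu|+\nu)$. Both measures are nonnegative with mass at most $M$, so both profiles lie in $\mathcal A_H$.

The two mean vectors differ by $t\varepsilon v$, whose norm is at most $M\varepsilon/2$. The Kullback–Leibler divergence between the models is therefore bounded. Their ATTs differ by $t(1-\varepsilon v_0)=t(1+o(1))$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives
$$
R_n(\mathcal A_H)\ge t^2/C\ge e^{-2KU(1)+o(K)}.
$$
∎

The exponent is thus $\rho(\kappa)=U(1)/L<1$, and it remains to construct $U$.

*Case (i).* The Green function of $[0,c]$ with pole at infinity is
$$
U(z)=\operatorname{arccosh}\frac{|z|+|z-c|}c .
$$
Its maximum on the unit circle is $U(-1)=1/(2\kappa_0)\le L$, and $U(1)=1/(2\kappa_I)<L$. It is therefore an extremal potential with $\Gamma=\varnothing$, and $\rho(\kappa)=\kappa/\kappa_I$.

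*Case (ii).* This case follows from the next lemma and the intermediate value theorem.

**Lemma A.6.** *For each $b\in(0,1)$, there is an extremal potential at level $L(b)$ with $U(1)=P(b)$. The function $L(b)$ is continuous, with limits $1/(2\kappa_0)$ as $b\to0$ and $1/(2\kappa_H)$ as $b\to1$.*

*Proof.* *Step 1: A conformal map.* Put
$$
\chi\equiv\frac{\sqrt{1-b^2}}b,\qquad\tilde z\equiv\frac{1-z}{1+z},\qquad s(z)\equiv\frac{\tilde z}{\sqrt{\tilde z^2+\chi^2}},
$$
using the principal root. The unit circle corresponds to imaginary $\tilde z$. Let $\Gamma$ be its closed arc through $-1$ on which $|\tilde z|\ge\chi$.

The function $s$ maps the Riemann sphere minus $\Gamma$ conformally onto $\mathbb C\setminus\{(-\infty,-1]\cup[1,\infty)\}$, with inverse $\tilde z=\chi s/\sqrt{1-s^2}$. It sends $[0,c]$ to $[\underline b,b]$, the point $1$ to $0$, the point $\infty$ to $-b$, and the rest of the unit circle to the imaginary axis.

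At a point of $\Gamma$ other than $-1$ and the two endpoints, $s$ tends to some $\sigma>1$ from inside the disc and to $-\sigma$ from outside. The limit of $|s'|$ is the same from both sides.

*Step 2: The potential.* On the upper half-plane, define with principal roots
$$
\Psi(s)\equiv-\frac{\sqrt{2b(b+\underline b)(1-b^2)}}{(s+b)\sqrt{1+s}\,\sqrt{1-s}\,\sqrt{\underline b-s}\,\sqrt{b-s}},\qquad W(s)\equiv\operatorname{Re}\int_{\underline b}^s\Psi,
$$
and extend $W$ by $W(\bar s)=W(s)$. The boundary values of $\Psi$ are as follows.

| Interval | $(-\infty,-1)$ | $(-1,-b)$ | $(-b,\underline b)$ | $(\underline b,b)$ | $(b,1)$ | $(1,\infty)$ |
|---|---|---|---|---|---|---|
| $\Psi$ | $-iF_b$ | $F_b$ | $-F_b$ | $-iF_b$ | $F_b$ | $iF_b$ |

By reflection, $W$ is harmonic across the intervals where $\Psi$ is real. It is constant on the intervals where $\Psi$ is imaginary. Thus $W=0$ on $[\underline b,b]$, $W(0)=P(b)$, and $W=L(b)$ on $[1,\infty)$. Since $\Psi(s)=O(|s|^{-3})$, the function $W$ has a limit at infinity, so $W=L(b)$ on $(-\infty,-1]$ as well. The residue of $\Psi$ at $-b$ is $-1$.

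Define $U(z)\equiv W(s(z))$ off $\Gamma$, and $U\equiv L(b)$ on $\Gamma$. Then $U$ is continuous, vanishes on $[0,c]$, is harmonic off $[0,c]\cup\Gamma$, and equals $\log|z|+O(1)$ at infinity. Also, $U(1)=P(b)$.

*Step 3: The bound on the circle.* For $t>0$, the argument of $-\Psi(it)$ is
$$
\tfrac12\{\arctan(t/\underline b)-\arctan(t/b)\}\in(0,\pi/4).
$$
Hence $\frac d{dt}W(it)=-\operatorname{Im}\Psi(it)>0$, and $W(it)$ increases strictly from $P(b)$ to $L(b)$. This proves that $U\le L(b)$ on the unit circle and that $U(1)<L(b)$.

*Step 4: Subharmonicity.* The minimum principle gives $U\ge0$, so the sub-mean inequality holds at points of $[0,c]$.

On $\Gamma$, away from its three special points, the table shows that the two normal derivatives of $U$ pointing away from the arc sum to $|s'|\{F_b(-\sigma)-F_b(\sigma)\}$. This is positive, because $\underline b<b$ and
$$
\Big(\frac{F_b(-\sigma)}{F_b(\sigma)}\Big)^2=\frac{(\sigma+b)(\sigma-\underline b)}{(\sigma-b)(\sigma+\underline b)}>1.
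$$
The distributional Laplacian of $U$ is therefore nonnegative there. The three remaining points are removable, since $U$ is continuous. So $U$ is an extremal potential at level $L(b)$.

*Step 5: The limits.* Let $k_b\equiv\sqrt{1-b^2+k^2b^2}$. Substituting $1-s^2=(1-b^2)t^2$ gives
$$
L(b)=\int_0^1\frac{\sqrt{2b(b+\underline b)}}s\,\sqrt{\frac{s+\underline b}{s+b}}\;\frac{k_b\,dt}{\sqrt{(1-t^2)(1-k_b^2t^2)}}.
$$
By dominated convergence, $L$ is continuous and tends to $2k\mathcal K(k)=1/(2\kappa_H)$ as $b\to1$.

As $b\to0$, the range $s\ge1/2$ contributes $O(b)$ to $\int_b^1F_b$. On the remaining range, substitute $s=bt$ and use $\underline b/b\to k$. Dominated convergence, followed by the substitution $t=(1-z)/(1+z)$, gives
$$
L(b)\to\int_1^\infty\frac{\sqrt{2(1+k)}\,dt}{(t+1)\sqrt{(t-k)(t-1)}}=\int_{-1}^0\frac{dz}{\sqrt{z(z-c)}}=\frac1{2\kappa_0}.
$$
This completes the proof of the lemma and of Proposition 4.3. ∎

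### A.6. A proof of Proposition 4.4

(i) Let $H=\operatorname{span}\{e_0,\dots,e_m\}$. For both choices of $m$ below, this subspace has share $\kappa_B/\kappa$.

For the upper bound, take $m=\lceil\log(\sqrt n\log n)/\log(1/c)\rceil$. The weights in Lemma A.3 vanish for $h\le m$, so $w'y$ is the deletion estimator. Over $\mathcal A_B$, its absolute bias is at most
$$
\frac{Mc^m\|a\|}{\sqrt{1-c^2}}=o\big((nK)^{-1/2}\big).
$$
Lemma A.3(i) gives its variance.

For the lower bound, take $m=\lfloor\log(\sqrt n/\log n)/\log(1/c)\rfloor$, $\delta^*=(M/2)e_0$ and $\Delta_n=Mc^m/4$. If $f\in H$ and $\|f\|\le\Delta_n$, the profile $\delta=\delta^*+f$ has $M/4\le\delta_0\le M$ and $|\delta_h|\le c^h\delta_0$ for all $h$. It therefore lies in $\mathcal A_B$. Since $n\Delta_n^2/K\to\infty$, Lemma A.3(ii) applies.

(ii) Polynomial extrapolation from the leads $K-d,\dots,K$ has balanced weights of size $O(K^d)$. Its root mean squared error over $\mathcal A_B$ is
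$$
O\big(K^d(c^K+n^{-1/2})\big)=n^{-\kappa/(2\kappa_B)+o(1)}.
$$
Conversely, let $t\equiv Mc^K/2$. Starting from $\delta=(M/2)e_0$, add $t$ to every $\delta_h$ and subtract $t$ from the selection bias. The new profile lies in $\mathcal A_B$, the gaps are unchanged, and the ATT changes by $t$. Hence $R_n(\mathcal A_B)\ge t^2/4=n^{-\kappa/\kappa_B+o(1)}$.

(iii) The inequality $\kappa_0<\kappa_I$ is immediate. Gauss's integral for the AGM and the symmetry $t\mapsto c/t$ give
$$
\frac1{2\kappa_H}=2(1-c)\int_0^{\sqrt c}\frac{dt}{\sqrt{(1+t^2)(c^2+t^2)}}<2(1-c)\operatorname{arcsinh}\frac1{\sqrt c}.
$$
By concavity of arcsinh on $[0,\infty)$, the right side is at most
$$
2\sqrt{1-c}\,\operatorname{arcsinh}\sqrt{\frac{1-c}c}=\frac{\sqrt{1-c}}{2\kappa_I}.
$$
Thus $\kappa_I<\sqrt{1-c}\,\kappa_H$.

The remaining inequalities are the known comparison of the logarithmic and arithmetic–geometric means (Vamanamurthy and Vuorinen, 1994). To verify them, use $\log(1/c)=2\operatorname{artanh}k$ to write
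$$
\frac{\kappa_B}{\kappa_H}=\frac{k\,\mathcal K(k)}{\operatorname{artanh}k}=\frac{\frac\pi2\sum_{j\ge0}\binom{2j}j^216^{-j}k^{2j}}{\sum_{j\ge0}(2j+1)^{-1}k^{2j}}.
$$
By Wallis's product, the ratio of the $j$th coefficients decreases strictly from $\pi/2$ to $1$. The quotient therefore lies in $(1,\pi/2)$. It tends to $\pi/2$ as $k\to0$, that is, as $c\to1$. ∎
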